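# The Noise Floor of Multi-View Diffusion Maps with Growing Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view diffusion maps fuse $L$ views of $M$ samples through products of kernel matrices, so that structure private to one view should cancel. We determine how much of it survives. Suppose that $L$ is fixed and that the views are independent given a class label, each class holding at least a fixed fraction of the samples. For arbitrary symmetric doubly stochastic kernels with at least $d$ effective neighbors per sample, we show that the multi-view Markov matrix is a low-rank class signal plus noise of norm at most $(2+o(1))/\sqrt{(L-1)d}$, with high probability, whenever $d\to\infty$ and $d=o(M)$. The growth of $d$ may be arbitrarily slow, nothing is assumed about the geometry of the views, and the constant $2$ is optimal. For independent views with asymptotically homogeneous kernels we find the exact constant. For Gaussian kernels on uniformly sampled closed surfaces, with $\log M\ll d\ll M$, it is approximately $1.567$. The main tool is a non-asymptotic Chevet inequality for random permutations with no logarithmic loss.

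## 1. Introduction

A sensor records the phenomenon of interest together with effects of its own. These effects need not resemble white noise. They can form clusters or manifolds, and a single-view diffusion map [2] will faithfully embed them.

Lindenbaum, Yeredor, Salhov and Averbuch [1] proposed a random walk that must change view at every step. They argued that the resulting kernel products cancel view-specific noise as the number of samples tends to infinity. They also truncate the embedding at an eigenvalue threshold, whose value is left to the user. Both points lead to one question: how large an eigenvalue can view-specific structure create in a finite sample? We call this value the *noise floor*.

Relabeling the samples of one view preserves the geometry of that view and destroys its relation to the others. The noise floor is therefore the norm of a matrix built from arbitrary kernels and random permutations. Diffusion maps use neighborhoods whose size $d$ grows with $M$, often slowly. In this regime the norm tends to zero, and it has to be found to relative accuracy.

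Our contributions are the following. The number of views is fixed throughout.

1. We prove a Chevet-type inequality for randomly permuted matrices, valid for all $1\le d\le M$ (Theorems 1 and 4). Its error term is negligible when $d\to\infty$ and $d=o(M)$.
2. In this range we bound the noise floor by $(2+o(1))/\sqrt{(L-1)d}$. The bound holds for all symmetric doubly stochastic kernels, when the views are independent given a label whose classes have size proportional to $M$ (Theorem 2).
3. For independent views whose kernels have the same limiting spectral measure at every sample, and under mild conditions on that measure, we find the exact asymptotics of the first non-trivial eigenvalue (Theorem 3).
4. We deduce that the constant $2$ is optimal. We also compute the floor of the original Gaussian construction of [1] for independent, uniformly sampled closed manifolds, when $\log M\ll d\ll M$ (Theorem 5).

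Section 2 collects background, and Section 3 states the problem and reviews prior work. The main results are in Section 4, and the case of two views is in Section 5. Section 6 contains applications and Section 7 a discussion. Theorem 1 is proved in the Appendix.

## 2. Background

### 2.1 Multi-view diffusion maps

Each view $l=1,\dots,L$, where $L\ge2$, supplies a symmetric kernel matrix $K^l\in\mathbb R^{M\times M}$. The multi-view kernel $\widehat K$ of [1] has blocks $K^lK^m$ for $l\ne m$ and zero diagonal blocks. With $\widehat D$ the diagonal matrix of its row sums, the Markov matrix is $\widehat P=\widehat D^{-1}\widehat K$. Eigenvalues are listed as $\lambda_0\ge\lambda_1\ge\cdots$. If all kernels are doubly stochastic, then $\|K^l\|=1$ and $\widehat P=\widehat K/(L-1)$.

**Definition 1.** A kernel with $\|K\|\le1$ has *at least $d$ effective neighbors* if $\sum_jK_{ij}^2\le 1/d$ for every $i$.

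For example, a row that averages over $d$ samples has squared norm $1/d$.

### 2.2 Notation and standard tools

We write $\|\cdot\|$ for Euclidean and operator norms, and $y_+=\max(y,0)$. The constants $C,c>0$ may change from line to line. They never depend on $M$ or $d$. We use three groups of known results.

**(T1)** Let $f,g\in\mathbb R^n$ have zero sums, let $\pi$ be a uniform permutation, and put $Z=\sum_if_ig_{\pi(i)}$. Integrating the combinatorial Bernstein inequality [6] gives
$$\mathbb Ee^{\lambda|Z|}\le C\exp\big(C\lambda^2\|f\|^2\|g\|^2/n\big)\qquad\text{if }0\le\lambda\|f\|_\infty\|g\|_\infty\le c .$$

**(T2)** We use three Gaussian facts [16, 17].

- *Sudakov–Fernique:* enlarging the variances of the increments of a centered Gaussian process does not decrease its expected maximum.
- *Concentration:* an $a$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2a^2/2}$.
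- *Chevet–Gordon:* a standard Gaussian matrix $G$ satisfies $\mathbb E\|A^TGB\|\le\|A\|\|B\|_F+\|B\|\|A\|_F$.

**(T3)** Consider a symmetric centered Gaussian matrix with independent entries on and above the diagonal. Suppose its indices form finitely many groups of sizes $(\gamma_\alpha+o(1))n$, with $\gamma_\alpha>0$, and the entries between groups $\alpha,\alpha'$ have variance $v_{\alpha\alpha'}/n$. As $n\to\infty$, its spectral distribution converges in probability to a symmetric law [18]. By Lehner's formula [19] and the minimax theorem, the upper edge of this law is
$$\inf_{z>0}\max_\alpha\Big(\frac1{z_\alpha}+\sum_{\alpha'}v_{\alpha\alpha'}\gamma_{\alpha'}z_{\alpha'}\Big)=2\max_w\sum_\alpha\Big(\gamma_\alpha w_\alpha\sum_{\alpha'}v_{\alpha\alpha'}w_{\alpha'}\Big)^{1/2},$$
where $w$ ranges over probability vectors.

## 3. View-specific noise - Problem formulation and prior work

The samples are divided into $r$ classes, each of size at least $\kappa M$, where $\kappa>0$ is fixed. We condition on the class labels and make two assumptions:

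- The matrices $K^1,\dots,K^L$ are independent.
- The law of each $K^l$ is invariant under relabeling the samples within classes.

Both hold when the samples are i.i.d., the views are independent given the label, and $K^l$ is computed from view $l$ by any rule that treats the samples symmetrically. The case $r=1$ is that of independent views.

Let $\Pi$ be the orthogonal projection onto the vectors that are constant on classes. Write $\widehat K=\widehat S+\widehat N$, where both terms have zero diagonal blocks and
$$\widehat S_{lm}=K^l\Pi K^m,\qquad \widehat N_{lm}=K^l(I-\Pi)K^m\qquad(l\ne m).$$
The signal $\widehat S$ has rank at most $Lr$. It has at most $r$ positive eigenvalues, because it is a positive semi-definite matrix of rank at most $r$ minus a positive semi-definite matrix. Our problem is to find $\|\widehat N\|$.

### 3.1 Kernel-based sensor fusion

Ding and Wu [3] describe the spectra of two-sensor kernel products for specific models of high-dimensional noise. Ding, Shen and Wu [4] analyze an adaptive-bandwidth variant of [1]. Sergazinov, Taeb and Gaynanova [5] derive a noise threshold for products of projections by modeling the noise subspaces as Haar distributed. Here the view-specific structure is arbitrary.

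### 3.2 Matrix concentration

The matrix Bernstein inequality for permutations [6] gives $\|\widehat N\|=O(\sqrt{\log M/d}+\log M/d)$. This loses a logarithm and says nothing when $d\le\log M$. The universality theory of Brailovskaya and van Handel [7] gives sharp constants for sums of independent matrices. With the present parameters its error terms are negligible when $d\gg\log^4M$.

### 3.3 Random graphs and random permutations

If two independent kernels average over disjoint groups of $d$ samples, the problem becomes that of a random $d$-regular bipartite multigraph. For random regular graphs, Kahn and Szemerédi [8] found the order of the second eigenvalue. Friedman [9] found the constant for fixed degree; see [10, 11] for growing degree.

Strong convergence [12, 13] gives the limiting norm of a fixed polynomial in random permutation matrices. Freeness over the diagonal [14] allows general permutation-invariant matrices, but describes only the bulk of the spectrum. Bordenave, Qiu and Zhang [15] bound the second eigenvalue modulus of a permuted sparse doubly stochastic matrix. That quantity does not control the singular values that enter $\widehat K$.

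Our proof borrows the separation of heavy and light terms from [8], and Gaussian comparison through a smoothed maximum from [20, 21]. It also uses switchings as in [22], and greedy approximation as a compression scheme [23, 24]. The new step is to show that the heavy terms act, up to a small error, along a bounded number of directions. The light terms can then be bounded on the orthogonal complement, and the two estimates combine with no loss in the constant.

## 4. Our proposed bound on the noise floor

### 4.1 An inequality for permuted matrices

Let $\pi_1,\dots,\pi_L$ be independent uniform permutations that preserve each class, and put $(Q_lf)_i=f_{\pi_l(i)}$. Given deterministic matrices $A_1,\dots,A_L$ with $M$ rows, let $N$ be the symmetric matrix with zero diagonal blocks and
$$N_{lm}=A_l^TQ_l^T(I-\Pi)Q_mA_m\qquad(l\neq m).$$
We allow each $A_l$ to be split into $J$ column blocks, called *bands*. Only Theorem 3 needs $J>1$.

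**Theorem 1.** Let $1\le d\le M$ and $A_l=[A_{l1},\dots,A_{lJ}]$, where the bands of each view have mutually orthogonal ranges. Suppose that $\|A_{l\nu}\|\le s_{l\nu}\le1$, that every row of $A_{l\nu}$ has norm at most $a_{l\nu}$, and that $\sum_\nu a_{l\nu}^2\le1/d$. Define
$$\rho=2\max_{\sum t_{l\nu}^2=1}\ \sum_l\Big(\sum_\nu a_{l\nu}t_{l\nu}\Big)\Big(\sum_{m\ne l}\sum_\nu s_{m\nu}^2t_{m\nu}^2\Big)^{1/2}.\tag{1}$$
Then, with $C$ depending only on $L$, $J$ and $\kappa$,
$$\mathbb E\,(\|N\|-\rho)_+\le C\Big(d^{-0.505}+\frac{\log(2M/d)}{\sqrt M}\Big).\tag{2}$$

The proof is given in the Appendix. The right side of (2) is always $O(d^{-1/2})$. It is $o(d^{-1/2})$ when $d\to\infty$ and $d=o(M)$.

### 4.2 The spectrum of $\widehat P$

**Theorem 2.** In the model of Section 3, let the kernels be symmetric and doubly stochastic with at least $d$ effective neighbors. Let $d\to\infty$ and $d=o(M)$. With probability tending to one,
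$$\Big\|\widehat P-\frac{\widehat S}{L-1}\Big\|\le\varphi,\qquad\text{where }\ \varphi=\frac{2+o(1)}{\sqrt{(L-1)d}} .$$
On this event $\lambda_r(\widehat P)\le\varphi$. Moreover, every unit eigenvector with eigenvalue $\lambda\ne0$ lies within $\varphi/|\lambda|$ of a vector whose $l$-th block is a linear combination of the vectors $K^l\mathbf 1_c$, where $\mathbf 1_c$ is the indicator of class $c$.

The entry $(K^l\mathbf 1_c)_i$ is the weight of class $c$ among the neighbors of sample $i$. Thus coordinates well above the floor are essentially combinations of local class frequencies.

*Proof.* Replacing $K^l$ by $Q_lK^lQ_l^T$ preserves the joint law of the kernels. Conditionally on the original kernels, $\widehat N$ is then orthogonally conjugate to $N$ with $A_l=K^l$. Apply Theorem 1 with $J=1$. By Cauchy–Schwarz,
$$\rho=2d^{-1/2}\max_{\|t\|=1}\sum_lt_l\sqrt{1-t_l^2}=2\sqrt{(L-1)/d}.$$
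Markov's inequality gives the norm bound, and Weyl's inequality gives the bound on $\lambda_r$. The last claim follows from $(L-1)\lambda\psi=\widehat S\psi+\widehat N\psi$. ∎

### 4.3 Comparison with a Gaussian model

The next lemma is used for both the upper and the lower bounds. For $d\le M$ put
$$\delta=d^{-0.51}\log d,\qquad \theta=d^{-0.63}+M^{-1/2},\qquad B=\min\big(d^{0.29},\sqrt{M/d}\,\big).$$
Note that $\theta B^2\le2d^{-0.05}$.

In this subsection there are at most $M$ samples, in classes of sizes $M_c\ge\kappa M/2$. Fix a constant $C_0$. Call a tuple of vectors $g=(g^1,\dots,g^L)$ *light* if each $g^l$ sums to zero on every class, $\|g^l\|\le C_0\sqrt M$ and $\|g^l\|_\infty\le C_0B$. Let $g^l_c$ denote the restriction to class $c$, and define
$$Y(g)=\sum_{l\ne m}\langle Q_lg^l,Q_mg^m\rangle,\qquad \Gamma(g)=2\sum_{l<m}\sum_cM_c^{-1/2}\langle g^l_c,G^{lm}_cg^m_c\rangle,$$
where the $G^{lm}_c$ are independent standard Gaussian matrices.

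**Lemma 1.** Let $\bar g$ be light. Let $\mathcal X$ be a finite set of light tuples with $\|g^l-\bar g^l\|_\infty\le C_0d^{0.07}$ and $\log|\mathcal X|\le C_0Md^{-0.98}\log d$. Put $X_g=Y(g)-Y(\bar g)$ and $Z_g=\Gamma(g)-\Gamma(\bar g)$. If $d$ exceeds a constant, then for either sign and all $0<\vartheta\le\theta$,
$$\Big|\frac1\vartheta\log\mathbb Ee^{\vartheta\max_{\mathcal X}(\pm X_g)}-\frac1\vartheta\log\mathbb Ee^{\vartheta\max_{\mathcal X}Z_g}\Big|\le CM\delta .$$

*Proof.* The two signs are treated identically, so take $+$. Let $\beta=d^{-0.47}\ge\theta$ and
$$\Phi(y)=\Big(\sum_{g\in\mathcal X}e^{\beta y_g}\Big)^{\vartheta/\beta},\qquad\phi(t)=\mathbb E\,\Phi(\sqrt tX+\sqrt{1-t}Z),$$
with $X$ and $Z$ independent. The function $\vartheta^{-1}\log\Phi$ differs from the maximum by at most $\beta^{-1}\log|\mathcal X|\le CM\delta$. It therefore suffices to prove $|\phi'|\le C\vartheta M\delta\,\phi$, where
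$$2\phi'(t)=\sum_g\mathbb E\Big[\Big(\frac{X_g}{\sqrt t}-\frac{Z_g}{\sqrt{1-t}}\Big)\partial_g\Phi\Big].\tag{3}$$

We have $\partial_g\Phi=\vartheta\Phi p_g$, where $p$ is the probability vector proportional to $e^{\beta y_g}$. Moving $y$ by at most $1/\beta$ in the sup norm changes $\Phi$ and each $p_g$ by a bounded factor. Further differentiation thus gives, for $q=2,3$,
$$\sum_{g_1,\dots,g_q}\ \sup_{\|y'-y\|_\infty\le1/\beta}|\partial_{g_1}\cdots\partial_{g_q}\Phi(y')|\le C\vartheta\beta^{q-1}\Phi(y).\tag{4}$$

*Switching.* For $i,k$ in the same class let
$$h^{lm}_{ik}(g)=g^l_{\pi_l(i)}g^m_{\pi_m(k)}-\bar g^l_{\pi_l(i)}\bar g^m_{\pi_m(k)} .$$
This array has zero row and column sums in each class, and $X_g=2\sum_{l<m}\sum_ih^{lm}_{ii}(g)$. Also $|h^{lm}_{ik}|\le Cd^{0.07}(|\bar g^l_{\pi_l(i)}|+|g^m_{\pi_m(k)}|)$. Together with lightness, this gives
$$|h_{ik}|\le Cd^{0.36},\qquad\sum_{i,k}h_{ik}^2\le CM^2,\qquad\sum_ih_{ii}^2\le CMd^{0.14}.\tag{5}$$

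Let $\pi^{ik}$ be obtained by exchanging $\pi_m(i)$ and $\pi_m(k)$. This exchange preserves the law of the permutations. Averaging over $k$ and using the zero row sums, we get, for any function $\Psi$ and any $i$ in class $c$,
$$\mathbb E[h^{lm}_{ii}\Psi(\pi)]=\frac1{M_c}\sum_{k\in c}\mathbb E\big[h^{lm}_{ik}\,(\Psi(\pi^{ik})-\Psi(\pi))\big].\tag{6}$$
The exchange changes $X_{g'}$ by
$$\Delta_{ik}(g')=2\sum_{l'\ne m}\big(h^{l'm}_{ik}+h^{l'm}_{ki}-h^{l'm}_{ii}-h^{l'm}_{kk}\big)(g'),$$
which is at most $Cd^{0.36}\le1/\beta$ in absolute value. Apply (6) with $\Psi=\partial_g\Phi$, and expand the difference to first order in $\Delta_{ik}$.

By (5) and Cauchy–Schwarz,
$$M^{-1}\sum_{i,k}|h_{ik}(g)\Delta_{ik}(g')\Delta_{ik}(g'')|\le CMd^{0.43}.$$
By (4), the Taylor remainder therefore contributes at most $C\vartheta\beta^2Md^{0.43}\phi=C\vartheta Md^{-0.51}\phi$ to (3).

*First-order terms.* The terms containing $h_{ii}(g')$ or $h_{kk}(g')$ vanish, because $h_{ik}(g)$ has zero row and column sums. The terms $h^{lm}_{ik}(g)h^{lm}_{ik}(g')$ give $\partial_g\partial_{g'}\Phi$ the coefficient
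$$4\sum_{l<m}\sum_cM_c^{-1}\sum_{i,k\in c}h^{lm}_{ik}(g)h^{lm}_{ik}(g')=\operatorname{Cov}(Z_g,Z_{g'}).$$
By Gaussian integration by parts, they cancel the second half of (3).

After expanding $h$, every remaining sum over $i,k\in c$ is a product of two inner products on class $c$. At least one of the two pairs different views. Let $\Xi$ be the maximum of $|\langle (Q_lg^l)_c,(Q_mg'^m)_c\rangle|$ over all $c$, all $l\ne m$ and all $g,g'\in\mathcal X\cup\{\bar g\}$. By (4), the remaining terms contribute at most $C\vartheta\beta\,\mathbb E[\Xi\Phi]$.

Apply (T1) with $\lambda=\theta d^{0.045}$, which is allowed because $\lambda B^2\le2d^{-0.005}$. A union bound gives, for large $d$,
$$\mathbb P(\Xi>Md^{-0.04})\le\exp\big(-\tfrac12\theta Md^{0.005}\big).$$
We always have $\Xi\le CM$ and $|X_g|\le CM$. Hence, for fixed $Z$, the value of $\Phi$ varies with $\pi$ by a factor of at most $e^{C\theta M}$. Since $\theta M\ge\sqrt M$, it follows that $\mathbb E[\Xi\Phi]\le CMd^{-0.04}\phi$. The remaining terms thus also contribute at most $C\vartheta Md^{-0.51}\phi$. ∎

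### 4.4 The exact floor for homogeneous kernels

For finite measures $\mu=(\mu_1,\dots,\mu_L)$ on $[0,1]$, define
$$\rho(\mu)=2\sup\Big\{\sum_l\int t_l\,d\mu_l\,\Big(\sum_{m\ne l}\int s\,t_m(s)^2\,d\mu_m(s)\Big)^{1/2}:\ \sum_l\int t_l^2\,d\mu_l=1\Big\}.\tag{7}$$

**Theorem 3.** In the model of Section 3, let $r=1$, $d\to\infty$ and $d=o(M)$. Let the kernels be symmetric and entrywise non-negative, with $\|K^l\|\le1$. Suppose that, in probability and uniformly in $i$, their row sums tend to $1$ and
$$d\,\big[(K^l)^{2q+2}\big]_{ii}\to\int s^q\,d\mu_l(s)\qquad\text{for each }q=0,1,2,\dots\tag{8}$$
Suppose also that each $\mu_l$ has no atom at $0$ and has $1$ in its support. Then
$$(L-1)\sqrt d\;\lambda_1(\widehat P)\to\rho(\mu)\quad\text{in probability.}$$

*Proof.* As in Theorem 2, we may condition and take the kernels to be $Q_lK^lQ_l^T$, with $K^l$ deterministic. Partition $[0,1]$ into intervals $I_1,\dots,I_J$ of length at most $\epsilon$, whose interior endpoints are not atoms of any $\mu_l$.

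*Upper bound.* Take $A_l=K^l$, with its domain written in an eigenbasis. Let band $\nu$ correspond to the eigenvalues of $(K^l)^2$ in $I_\nu$. By (8), we can take $s_{l\nu}^2=\sup I_\nu$ and $d\,a_{l\nu}^2\to\mu_l(I_\nu)$.

In the limit of (1), weight on a band of zero mass can be moved to the top band, which has positive mass, without decreasing the objective. Now set $t_l=t_{l\nu}/\sqrt{\mu_l(I_\nu)}$ on the bands of positive mass. This shows that $\limsup\sqrt d\,\rho\le\rho(\mu)+C\sqrt\epsilon$. Theorem 1, applied with a constant multiple of $d$, gives
$$\mathbb E\big(\sqrt d\,\|N\|-\rho(\mu)\big)_+\to0.\tag{9}$$

*Lower bound.* Let $\lambda^\circ$ be the largest eigenvalue of the compression of $N$ to the subspace $\{x:\mathbf 1^TA_lx_l=0\text{ for all }l\}$. The compression has zero trace, so $\lambda^\circ\ge0$.

Restrict each $A_l$ to this subspace. By (8) and interlacing, if $\sigma_\nu=\inf I_\nu>0$, the restriction has $(\gamma_{l\nu}+o(1))M/d$ squared singular values in $I_\nu$, where $\gamma_{l\nu}=\int_{I_\nu}s^{-1}d\mu_l$. Keep only the bands with $\sigma_\nu>0$ and $\gamma_{l\nu}>0$, and lower their squared singular values to $\sigma_\nu$. This multiplies $A_l$ on the right by a contraction. The new matrices $\tilde A_l$ have zero column sums and rows of norm $O(d^{-1/2})$, and their matrix $\tilde N$ satisfies $\lambda_0(\tilde N)\le\lambda^\circ$.

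Let $N^G$ be the symmetric matrix with zero diagonal blocks and with blocks $M^{-1/2}\tilde A_l^TG^{lm}\tilde A_m$ for $l<m$. By (T3) with $n=M/d$,
$$\sqrt d\,\lambda_0(N^G)\ge\rho(\tilde\mu)-o(1)$$
in probability, where $\tilde\mu_l$ puts mass $\gamma_{l\nu}\sigma_\nu$ at $\sigma_\nu$.

Let $x^*$ be a top eigenvector of $N^G$ with norm $\sqrt M$. By orthogonal invariance, we may take its direction in each band to be uniform. Each band has dimension at least $cM/d$, so the entries of $\tilde A_lx^*_l$ have bounded moments of every order. Delete the entries exceeding $d^{0.07}$ in absolute value, and subtract the mean. With probability tending to one, this moves $(\tilde A_lx^*_l)_l$ by at most $\sqrt M/d$. The result is a light tuple with entries bounded by $2d^{0.07}$.

Take a $(\sqrt M/d)$-net of the sphere of radius $\sqrt M$, with logarithmic size $O(Md^{-1}\log d)$. For each net point $x$ whose image lies within $2\sqrt M/d$ of such a light tuple, choose one such tuple $g$. Let $\mathcal X$ consist of these tuples and $0$. Then
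$$\max_{\mathcal X}Y\le M\lambda^\circ+CM/d .$$
Since $\|G^{lm}\|\le3\sqrt M$ with probability tending to one, we also have $\max_{\mathcal X}\Gamma\ge M\lambda_0(N^G)-CM/d$ with probability tending to one. Moreover $\max_{\mathcal X}\Gamma\ge0$ always.

Lemma 1, with $\bar g=0$ and $\vartheta\downarrow0$, now yields $\liminf\sqrt d\,\mathbb E\lambda^\circ\ge\rho(\tilde\mu)$. As $\epsilon\to0$, we have $\tilde\mu_l\to\mu_l$ weakly, because $\mu_l(\{0\})=0$. Testing (7) with continuous functions gives $\liminf\rho(\tilde\mu)\ge\rho(\mu)$. Together with (9), this shows that $\sqrt d\,\lambda^\circ$ and $\sqrt d\,\|N\|$ both tend to $\rho(\mu)$ in probability.

*Passing to $\widehat P$.* The matrix $\widehat S$ has at most one positive eigenvalue, so $\lambda_1(\widehat K)\le\|N\|$. Conversely, there is a unit vector $x$ with $\langle x,\widehat Nx\rangle=\lambda^\circ$, each of whose blocks is orthogonal to the row-sum vector of its kernel. In particular $\widehat Sx=0$. For the normalized all-ones vector $e$,
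$$\langle x,e\rangle=o(1),\qquad|\langle x,\widehat Ke\rangle|\le\|N\|,\qquad\langle e,\widehat Ke\rangle\to L-1 .$$
The min–max principle on the span of $x$ and $e$ gives $\lambda_1(\widehat K)\ge(1-o(1))\lambda^\circ-C\|N\|^2$. Finally, all diagonal entries of $\widehat D$ are $L-1+o(1)$, so $\lambda_1(\widehat P)=(1+o(1))\lambda_1(\widehat K)/(L-1)$. ∎

## 5. Coupled views $L=2$

For two views, Theorem 1 takes the form of the Chevet–Gordon inequality.

**Theorem 4.** Let $A,B$ be non-zero matrices with $M$ rows and largest row norms $a,b$. Let $Q$ be a uniform permutation matrix, and put $\eta=\max(a/\|A\|,\,b/\|B\|)$. Then
$$\mathbb E\|A^T(Q-\mathbb EQ)B\|\le\|A\|b+\|B\|a+C\|A\|\|B\|\Big(\eta^{1.01}+\frac{\log(2M\eta^2)}{\sqrt M}\Big),$$
where $C$ is an absolute constant. In particular, the left side is always at most $C(\|A\|b+\|B\|a)$.

*Proof.* Scale so that $\|A\|=\|B\|=1$. Then $M^{-1/2}\le\eta\le1$. Apply Theorem 1 with $L=2$, $r=J=1$ and $d=\eta^{-2}$. Here $\rho=2(a+b)\max t_1t_2=a+b$. ∎

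When each matrix has rows of equal norm, the leading term is exactly the Chevet–Gordon bound for $G/\sqrt M$.

As an example, let $A$ and $B$ be orthonormal bases for the column spaces of two centered data matrices, with largest leverage scores $h_1,h_2$. After a random relabeling, their largest canonical correlation has mean at most $(1+o(1))(\sqrt{h_1}+\sqrt{h_2})$, provided $1/M\ll\max(h_1,h_2)\ll1$.

## 6. Applications

### 6.1 Clustered noise

Suppose that each of $L$ independent views splits the samples into groups of size $d$, and that its kernel averages within groups. The kernels are doubly stochastic projections, and (8) holds with $\mu_l$ the unit mass at $1$. Theorem 3 gives
$$\sqrt{(L-1)d}\;\lambda_1(\widehat P)\to2$$
in probability whenever $d\to\infty$ and $d=o(M)$. The constant in Theorem 2 is therefore optimal.

### 6.2 Gaussian kernels on manifolds

We now treat the construction of [1] without modification.

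**Theorem 5.** Let the views be independent. Let view $l$ consist of $M$ i.i.d. uniform points $x^l_i$ on a fixed smooth closed $D$-dimensional submanifold of Euclidean space, with volume $V_l$. Put $K^l_{ij}=\exp(-\|x^l_i-x^l_j\|^2/2\sigma_l^2)$. Choose the bandwidths so that $d=M(4\pi\sigma_l^2)^{D/2}/V_l$ is the same in all views, with $\log M\ll d\ll M$. Then, in probability,
$$\sqrt{(L-1)d}\;\lambda_1(\widehat P)\to c_D=2\sup_{\int t^2d\mu=1}\int t\,d\mu\,\Big(\int s\,t^2\,d\mu\Big)^{1/2},$$
where $\mu$ is the law of $e^{-T}$ and $T\sim\mathrm{Gamma}(D/2,1)$. For surfaces,
$$c_2^2=\min_{\omega>1}\ \omega^2\log\frac{\omega}{\omega-1},\qquad c_2\approx1.567 .$$

*Proof.* Fix a view, and let $p_t(x,y)=(2\pi t)^{-D/2}e^{-\|x-y\|^2/2t}$. Multiplying all kernels by a common constant leaves $\widehat P$ unchanged, so we may take $K_{ij}=(V/M)p_{\sigma^2}(x_i,x_j)$.

After rescaling by $\sigma$, the manifold converges uniformly to its tangent spaces. Hence, uniformly in $x,x'$ and for each fixed $q\ge1$,
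$$\int p_{\sigma^2}(x,y)\,dy=1+o(1),\qquad\int p_{\sigma^2}(x,y)p_{q\sigma^2}(y,x')\,dy=p_{(q+1)\sigma^2}(x,x')+o(\sigma^{-D}).$$
By Bernstein's inequality, the corresponding sample averages deviate by more than $\epsilon$ and $\epsilon\sigma^{-D}$, respectively, with probability at most $2e^{-c\epsilon^2d}$. Since $d\gg\log M$, a union bound covers all pairs of samples.

The row sums thus tend to $1$ uniformly. By induction on $q$,
$$(K^q)_{ij}=(V/M)\,p_{q\sigma^2}(x_i,x_j)+o(1/d)$$
uniformly in $i,j$. Divide all kernels by the largest row sum, so that their norms are at most $1$. Then (8) holds with moments $(q+1)^{-D/2}$, which are those of $\mu$.

The objective in (7) is concave in $(t_1^2,\dots,t_L^2)$ for $t_l\ge0$, and is symmetric in the views. We may therefore take all $t_l$ equal, which gives the value $\sqrt{L-1}\,c_D$. Theorem 3 proves the limit.

For $D=2$ the measure $\mu$ is uniform. Put $y=\int st^2d\mu$ and $G(\omega)=\int(\omega-s)^{-1}d\mu=\log\frac\omega{\omega-1}$. By Cauchy–Schwarz,
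$$4y\Big(\int t\,d\mu\Big)^2\le4y(\omega-y)G(\omega)\le\omega^2G(\omega).$$
Let $\omega$ minimize the right side, and take $t$ proportional to $1/(\omega-s)$. The first inequality is then an equality. So is the second, because $(\omega^2G)'=0$ is equivalent to $y=\omega/2$. ∎

## 7. Discussion

In our model, view-specific structure of any shape leaves at most $(2+o(1))/\sqrt{(L-1)d}$ in the spectrum of the doubly stochastic multi-view walk. The number $d$ can be read off the kernels. This gives an asymptotic answer to the question of where to truncate the embedding, and it quantifies the benefit of each additional view.

The results have three limitations. For bounded $d$, Theorem 1 gives a bound of order $d^{-1/2}$ but not the best constant. The error term in (2) has not been optimized and is not meant for numerical use. Finally, the common variable takes finitely many values. A continuous one would call for a version of Theorem 1 for non-uniform permutations.

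## 8. Appendix

We prove Theorem 1, namely that $\mathbb E(\|N\|-\rho)_+\le C(d^{-0.505}+M^{-1/2}\log(2M/d))$. Since $\|N\|\le L$, we may assume that $d$ exceeds any given constant. The parameters $\delta,\theta,B$ are those of Section 4.3.

### 8.1 Reductions

*Few columns.* Let $k=\lceil Md^{-0.98}\rceil$ and $\epsilon=d^{-0.005}$. Replace $A_{l\nu}$ by $A_{l\nu}G_{l\nu}$, where the independent matrices $G_{l\nu}$ have $k$ columns and i.i.d. centered Gaussian entries of variance $1/k$. Call the resulting block matrix $N'$.

Given the permutations, choose a unit vector $x$ with $|\langle x,Nx\rangle|=\|N\|$, and put $x'_{l\nu}=G_{l\nu}^Tx_{l\nu}$. Because $N$ has zero diagonal blocks,
$$\mathbb E_G\langle x',N'x'\rangle=\langle x,Nx\rangle .$$
By (T2), $\mathbb E\|A_{l\nu}G_{l\nu}\|\le s_{l\nu}+d^{-0.01}$. Let $\mathcal G$ be the event that every new band has norm at most $s_{l\nu}+\epsilon$ and rows of norm at most $(1+\epsilon)a_{l\nu}$.

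By concentration, $\mathcal G$ holds and $\|x'\|^2\le1+\epsilon$ except with probability $CMe^{-ck\epsilon^2}\le CMe^{-cM^{0.01}}$. All moments of $\|N'\|$ and $\|x'\|$ are bounded, so
$$\|N\|\le(1+\epsilon)\,\mathbb E_G\big[\|N'\|\mathbf 1_{\mathcal G}\big]+C/M .$$
On $\mathcal G$, dividing the new bands by $1+\epsilon$ restores the hypotheses of the theorem, and increases $\rho$ by at most $C\epsilon/\sqrt d$. It therefore suffices to treat matrices with at most $CMd^{-0.98}$ columns.

*Centering.* Replacing $A_l$ by $(I-\Pi)A_l$ leaves $N$ unchanged. It increases each $a_{l\nu}$ by at most $(\kappa M)^{-1/2}$. This costs $C/\sqrt M$ in $\rho$ and a constant factor in $d$. The ranges of the bands may no longer be orthogonal, but from now on we need only
$$\Pi A_l=0,\qquad\|A_lx_l\|^2\le\sum_\nu s_{l\nu}^2\|x_{l\nu}\|^2 .\tag{10}$$

*A net.* Let $\mathcal N$ be a $(\sqrt M/d)$-net of the sphere $\|x\|^2=M$, with $\log|\mathcal N|\le CMd^{-0.98}\log d$. For $x\in\mathcal N$ write $f^l=A_lx_l$ and $F^l=Q_lf^l$. Then
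$$M\|N\|\le\max_{x\in\mathcal N}\Big|\sum_i\sum_{l\ne m}F^l_iF^m_i\Big|+CM/d .\tag{11}$$
Denote the rows of $A_l$ by $u^l_j$. We have $\|u^l_j\|^2\le1/d$, $\ \sum_l\|f^l\|^2\le M$ and $\|f^l\|_\infty\le\sqrt{M/d}$.

### 8.2 Encoding the large entries

Let $b_*=\lfloor\log_2\sqrt{M/d}\rfloor$. For each $x\in\mathcal N$ and each view, start from the residual $y=x_l$ and run stages $b=b_*,\dots,0$. At stage $b$, as long as some $j$ has $|\langle u^l_j,y\rangle|>2^b$, take the first such $j$ and update
$$y\leftarrow y-\operatorname{sign}\langle u^l_j,y\rangle\;d\,2^b\,u^l_j .$$
Each update lowers $\|y\|^2$ by at least $d4^b$. If $k_b$ counts the updates at stage $b$ over all views, then
$$\sum_bk_b4^b\le M/d.\tag{12}$$
Let $f^{l,b}=A_l(x_l-y)$ at the end of stage $b$, and let $f^{l,b}=0$ for $b>b_*$. Then
$$\|f^l-f^{l,b}\|_\infty\le2^b,\qquad\|f^{l,b}\|\le2\sqrt M,\qquad\|f^{l,b}\|_\infty\le2\sqrt{M/d}.\tag{13}$$

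The *$b$-code* of $x$ is the multiset of quadruples (view, index, sign, stage) of the updates made at stages $b$ and above. It determines $f^{l,b'}$ for all $b'\ge b$. For $0\le b\le b_*$, assign it the length
$$\ell_b=2\log M+M(d2^b)^{-3}+4\sum_{b'\ge b}k_{b'}\log(d2^{b'}).$$
Summing over multisets gives, for large $d$,
$$\sum_{b\text{-codes}}e^{-\ell_b}\le M^{-2}e^{-M(d2^b)^{-3}}\prod_{b'\ge b}\big(1-(d2^{b'})^{-4}\big)^{-2LM}\le M^{-2}.\tag{14}$$
The numbers $4^b/\log(d2^b)$ grow geometrically in $b$, and $\log(d2^{b_*})\ge\frac12\log M$. So (12) gives, for every $x$,
$$\sum_{b=0}^{b_*}\frac{4^b\ell_b}{\log(d2^b)}\le\frac{CM}d.\tag{15}$$

The *level* of index $j$ in view $l$ is the largest $b\ge0$ with $|f^{l,b}_j|>2^{b+1}$, or $-1$ if there is none. By (13), an index of level $b$ has $|f^l_j|\le6\cdot2^b$. If $b\ge0$, it also has $|f^l_j|>2^b$. Hence at most $M4^{-b}$ indices, over all views, have level at least $b\ge0$. These indices and their levels are determined by the $b$-code.

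Fix integers $b_1$ and $\tau$ such that $2^{b_1}$ and $2^\tau$ are within a factor $2$ of $d^{0.29}$ and $d^{0.22}$, respectively. Put $b_0=b_1-\tau$. By (14) and (15),
$$\log\#\{b_0\text{-codes}\}\le CMd^{-1.14}\log d\le C\theta M\delta .\tag{16}$$
If $b_0>b_*$ there is only the empty code, and (16) is trivial.

**Lemma 2.** Let $\sigma\in\{0,\tau\}$. For each $b\in[\sigma,b_*]$ and each $(b-\sigma)$-code, let $T_b$ be a sum of at most $M4^{-\max(b,b_1)}$ random variables in $[-1,1]$. Suppose these variables are adapted to some filtration, with conditional means and second moments at most $C4^{-b}$. Then, with probability at least $1-1/M$, the codes of every $x\in\mathcal N$ satisfy
$$\sum_b4^bT_b\le CM\big(4^\sigma/d+4^{-b_1}\big)\log d .$$

*Proof.* Put $t_b=(1+(b-b_1)_+)\log2$. For $|\eta|\le1$ we have $e^{t\eta}\le1+t\eta+e^t\eta^2$. Successive conditioning gives
$$\log\mathbb Ee^{t_bT_b}\le CM4^{-b-b_1}2^{-(b-b_1)_+}.$$
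By Markov's inequality and (14), with probability at least $1-(b_*+1)M^{-2}$, all levels and codes satisfy
$$t_bT_b\le\ell_{b-\sigma}+CM4^{-b-b_1}2^{-(b-b_1)_+}.$$
Multiply by $4^b/t_b$ and sum over $b$. The claim follows from (15), since $\log(d2^b)\le Ct_b\log d$ and $b_1\le C\log d$. ∎

### 8.3 Heavy samples

The level of sample $i$ in view $l$ is the level of the index $\pi_l(i)$. Call $i$ *heavy* if its level is at least $b_1$ in some view. The set $\mathcal S$ of heavy samples has size at most $M4^{-b_1}\le CMd^{-0.58}$.

The *heavy data* of a $b_0$-code consist of $\mathcal S$ and the restrictions of all the $\pi_l$ to $\mathcal S$. We write $\|\cdot\|_{\mathcal S}$ for the Euclidean norm over $\mathcal S$.

**Lemma 3.** There are vectors $z_l=(z_{l\nu})_\nu$, depending only on the $b_0$-code and its heavy data, with the following property. With probability at least $1-C/M$, every $x\in\mathcal N$ satisfies
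$$\Big|\sum_{i\in\mathcal S}\sum_{l\ne m}F^l_iF^m_i-2\sum_l\langle z_l,x_l\rangle\Big|\le CM\delta,\tag{17}$$
$$\|z_{l\nu}\|^2\le a_{l\nu}^2\sum_{m\ne l}\|F^m\|_{\mathcal S}^2+CMd^{-1.06}\log d .\tag{18}$$

*Proof.* For $i\in\mathcal S$, let $m(i)$ be the first view in which the level of $i$ is largest.

*Step 1: the other views carry little mass.* Fix $l\ne m$ and a $b$-code, and condition on $\pi_m$. Reveal $\pi_l(i)$ for the samples whose level in view $m$ is at least $\max(b,b_1)$. Each revealed value is uniform among at least $\kappa M/2$ indices, so it has level at least $b$ with conditional probability at most $C4^{-b}$.

Apply Lemma 2 with $\sigma=0$ to these indicators. Entries of level $-1$ contribute at most $C|\mathcal S|$ to the sum below, so
$$\sum_{i\in\mathcal S}\sum_{l\ne m(i)}(F^l_i)^2\le CMd^{-0.58}\log d.\tag{19}$$

*Step 2: rounding.* Fix $l$. Let $\mathcal S_l$ be the set of samples whose level is at least $b_1$ in some view other than $l$. For $i\in\mathcal S_l$, let $b(i)$ be its largest level among those views, first attained in view $m$. Set
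$$w^l_i=f^{m,\,b(i)-\tau}_{\pi_m(i)} .$$
By (13), $|w^l_i-F^m_i|\le2^{-\tau}|F^m_i|$ and $|w^l_i|\le7\cdot2^{b(i)}$. Hence
$$\sum_{i\in\mathcal S_l}(w^l_i)^2\le\sum_{m\ne l}\|F^m\|_{\mathcal S}^2+CMd^{-0.22}.\tag{20}$$

If $m(i)\ne l$, the view $m$ above is $m(i)$. Replacing $F^{m(i)}_i$ by $w^l_i$ in the products $F^{m(i)}_iF^l_i$ costs at most $C2^{-\tau}\sqrt M\,(Md^{-0.58}\log d)^{1/2}\le CM\delta$, by (19) and Cauchy–Schwarz. The products that do not involve view $m(i)$ are bounded by (19) directly. Therefore
$$\sum_{i\in\mathcal S}\sum_{l\ne m}F^l_iF^m_i=2\sum_l\ \sum_{i\in\mathcal S:\,m(i)\ne l}w^l_iF^l_i+O(M\delta).\tag{21}$$

*Step 3: construction of $z_l$.* Condition on all permutations except $\pi_l$. Start from $z=0$, and visit $\mathcal S_l$ in order of decreasing $b(i)$, breaking ties by index. At sample $i$, put $b=b(i)$ and reveal $j=\pi_l(i)$.

Call an index $j$ *forbidden* if its level in view $l$ is at least $b$, or if $|(A_{l\nu}z_\nu)_j|>2^b/\sqrt d$ for some $\nu$. If the revealed index is forbidden, *reject* $i$. Otherwise *accept* $i$ and add $w^l_iu^l_j$ to $z$. Stop early if $\|z\|^2>2M/d$. Let $z_l$ be the final vector.

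This vector depends only on the $b_0$-code and the heavy data. The part of the process up to the end of level $b$ depends on $x$ only through its $(b-\tau)$-code.

*Step 4: estimates.* Before stopping, $\|A_{l\nu}z_\nu\|^2\le2M/d$. So at level $b$ at most $CM4^{-b}$ indices are forbidden or already revealed. In particular, rejection has conditional probability at most $C4^{-b}$. Lemma 2 with $\sigma=\tau$ gives
$$\sum_{i\text{ rejected}}4^{b(i)}\le CMd^{-0.56}\log d.\tag{22}$$

Now fix $\nu$. Using the value of $z$ just before step $i$, define
$$\eta_i=\tfrac17\sqrt d\;4^{-b}\,w^l_i\,(A_{l\nu}z_\nu)_j\;\mathbf 1_{\{i\text{ accepted}\}}\in[-1,1],$$
with $\eta_i=0$ after stopping. Its conditional second moment is at most
$$d4^{-b}\,\frac{2M/d}{\kappa M/2}\le C4^{-b}.$$
By (10), the vector $A_{l\nu}z_\nu$ sums to zero on the class of $i$. Its sum over the unrevealed, non-forbidden indices of this class therefore equals minus its sum over at most $CM4^{-b}$ indices. By Cauchy–Schwarz, the conditional mean of $\eta_i$ is at most
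$$\sqrt d\,2^{-b}\,\frac{\sqrt{CM4^{-b}}\,\sqrt{2M/d}}{\kappa M/2}\le C4^{-b}.$$
Lemma 2 with $\sigma=\tau$ thus applies to the $\eta_i$. Expanding the squared norm one step at a time, we get
$$\|z_{l\nu}\|^2\le a_{l\nu}^2\sum_i(w^l_i)^2+\frac{14}{\sqrt d}\sum_i4^{b(i)}\eta_i\le a_{l\nu}^2\sum_i(w^l_i)^2+CMd^{-1.06}\log d .$$
With (20), this proves (18). It also gives $\|z_l\|^2<2M/d$ for large $d$, so the process did not stop early.

A sample of $\mathcal S_l$ with $m(i)=l$ is always rejected. A rejected sample with $m(i)\ne l$ satisfies $|w^l_iF^l_i|\le42\cdot4^{b(i)}$. By (22), the inner sum in (21) therefore differs from $\langle z_l,x_l\rangle$ by at most $CM\delta$. This proves (17). Lemma 2 was applied a bounded number of times, so the failure probability is at most $C/M$. ∎

### 8.4 Light samples

For $x\in\mathcal N$, let $g^l$ be the restriction of $f^l$ to the indices outside $\pi_l(\mathcal S)$, centered on each class. Let $Y(x)$ be the form $Y$ of Section 4.3 for these vectors, on the samples outside $\mathcal S$.

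By (10), the class sums before centering are at most $\sqrt{|\mathcal S|M}$ in absolute value. Hence
$$\sum_{i\notin\mathcal S}\sum_{l\ne m}F^l_iF^m_i=Y(x)+O(|\mathcal S|),\qquad\|g^m\|^2+\|F^m\|^2_{\mathcal S}\le\|f^m\|^2.\tag{23}$$
Write $x_{l\nu}=x^\parallel_{l\nu}+x^\perp_{l\nu}$, where $x^\parallel_{l\nu}$ is the orthogonal projection onto the span of $z_{l\nu}$. Put
$$\Lambda(x)=2\sum_l\Big(\sum_\nu a_{l\nu}\|x^\perp_{l\nu}\|\Big)\Big(\sum_{m\ne l}\|g^m\|^2\Big)^{1/2},\qquad V=\max_{x\in\mathcal N}\big(|Y(x)|-\Lambda(x)\big).$$

**Lemma 4.** $\mathbb EV_+\le CM\delta+C\sqrt M\log(2M/d)$.

*Proof.* Fix a $b_0$-code and condition on its heavy data. The revealed values include all indices of level at least $b_1$, so the conditioning puts no further constraint on the permutations. Their remaining parts are independent uniform class-preserving bijections, on classes of sizes $M_c\ge\kappa M/2$. The vectors $z_l$ are now deterministic.

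Define $\bar g^l$ from $f^{l,b_0}$ by the same restriction and centering. By (13) and the bound on entries of level below $b_1$, the tuples $g$ and $\bar g$ are light, and $\|g^l-\bar g^l\|_\infty\le Cd^{0.07}$. Thus Lemma 1 applies, after relabeling the remaining indices.

Round each $\|g^l_c\|$ and each $\|x^\perp_{l\nu}\|$ up to a multiple of $\sqrt d$, and call the results $R_{lc}$ and $T_{l\nu}$. These values split the net points with the given code into at most $(2M/d)^C$ groups. Fix one group $\mathcal X$.

*The Gaussian maximum.* Append one coordinate to each $g^l_c$ to make its norm exactly $R_{lc}$, and enlarge the Gaussian matrices accordingly. By Jensen's inequality, this can only increase $\mathbb E\max_{\mathcal X}\Gamma$. If $\|u\|=\|u'\|$ and $\|v\|=\|v'\|$, then
$$\|u\otimes v-u'\otimes v'\|^2\le\|v\|^2\|u-u'\|^2+\|u\|^2\|v-v'\|^2 .$$
By Sudakov–Fernique, $\mathbb E\max_{\mathcal X}\Gamma$ is therefore at most the expected maximum of
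$$2\sum_{l,c}\omega_{lc}\langle\xi_{lc},g^l_c\rangle,\qquad\omega_{lc}^2=\frac1{M_c}\sum_{m\ne l}R_{mc}^2\le C,$$
where the $\xi_{lc}$ are independent standard Gaussian vectors.

The appended coordinates contribute at most $C\sqrt M$. The rest equals $2\sum_{l,\nu}\langle\zeta_{l\nu},x_{l\nu}\rangle$, where $\zeta_{l\nu}=A_{l\nu}^T\xi^l$. Here $\xi^l$ is the centered version of $\omega_{lc}\xi_{lc}$ on the remaining indices of class $c$, and is zero elsewhere.

The variance of $\zeta_{l\nu}$ in any unit direction is at most $C$. So the components $x^\parallel_{l\nu}$, which lie on fixed lines, contribute at most $C\sqrt M$. Also,
$$\mathbb E\|\zeta_{l\nu}\|^2\le\sum_c\omega_{lc}^2M_c\,a_{l\nu}^2=a_{l\nu}^2\sum_{m\ne l}\sum_cR_{mc}^2 .$$
Since $a_{l\nu}\le d^{-1/2}$, the rounding costs at most $C\sqrt M$. We obtain
$$\mathbb E\max_{\mathcal X}\Gamma\le2\sum_{l,\nu}a_{l\nu}T_{l\nu}\Big(\sum_{m\ne l}\sum_cR_{mc}^2\Big)^{1/2}+C\sqrt M\le\min_{\mathcal X}\Lambda+C\sqrt M.\tag{24}$$

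*Exponential moments.* The process $Z_g=\Gamma(g)-\Gamma(\bar g)$ has variances at most $CM$, and $\mathbb E\max Z=\mathbb E\max\Gamma$. By (T2),
$$\mathbb Ee^{\theta\max Z}\le\exp\big(\theta\,\mathbb E\max\Gamma+C\theta^2M\big).$$
By (T1) and Hölder's inequality, $\mathbb Ee^{\theta|Y(\bar g)|}\le Ce^{C\theta^2M}$. Combine these two bounds with Lemma 1, Cauchy–Schwarz and (24). Since $\theta M\le M\delta+\sqrt M$, this gives
$$\mathbb E\Big[\exp\Big(\frac\theta2\max_{\mathcal X}(|Y|-\Lambda)\Big)\,\Big|\,\text{heavy data}\Big]\le Ce^{C\theta(M\delta+\sqrt M)} .$$
Sum over the groups, average over the heavy data, and sum over the codes using (16). The result is
$$\mathbb Ee^{\theta V/2}\le C(2M/d)^Ce^{C\theta(M\delta+\sqrt M)} .$$
The lemma follows from $\mathbb EV_+\le(2/\theta)\log(1+\mathbb Ee^{\theta V/2})$ and $\theta\ge M^{-1/2}$. ∎

### 8.5 Completion of the proof

On the event of Lemma 3, combine (17), (18) and (23). For every $x\in\mathcal N$, the absolute value in (11) is at most
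$$2\sum_{l,\nu}a_{l\nu}\bigg[\|x^\parallel_{l\nu}\|\Big(\sum_{m\ne l}\|F^m\|_{\mathcal S}^2\Big)^{1/2}+\|x^\perp_{l\nu}\|\Big(\sum_{m\ne l}\|g^m\|^2\Big)^{1/2}\bigg]+V_++CM\delta .$$
By Cauchy–Schwarz and (23), the bracket is at most $\|x_{l\nu}\|\big(\sum_{m\ne l}\|f^m\|^2\big)^{1/2}$. By (10) and (1), with $t_{l\nu}=\|x_{l\nu}\|/\sqrt M$, the first term is then at most $M\rho$. Hence, on this event,
$$\|N\|\le\rho+V_+/M+C\delta .$$
The complement of the event has probability at most $C/M$, and $\|N\|\le L$ always. Lemma 4 and the bound $\delta\le Cd^{-0.505}$ now give (2). ∎

## References

[1] O. Lindenbaum, A. Yeredor, M. Salhov, A. Averbuch. Multi-view diffusion maps. arXiv:1508.05550.

[2] R. R. Coifman, S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21 (2006).

[3] X. Ding, H.-T. Wu. How do kernel-based sensor fusion algorithms behave under high dimensional noise? arXiv:2111.10940. See also arXiv:1909.11734.

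[4] X. Ding, C. Shen, H.-T. Wu. Generalized robust adaptive-bandwidth multi-view manifold learning in high dimensions with noise. arXiv:2602.10530.

[5] R. Sergazinov, A. Taeb, I. Gaynanova. A spectral method for multi-view subspace learning using the product of projections. arXiv:2410.19125.

[6] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* 42 (2014).

[7] T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34 (2024).

[8] J. Friedman, J. Kahn, E. Szemerédi. On the second eigenvalue in random regular graphs. *STOC* (1989).

[9] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195 (2008).

[10] A. Sarid. The spectral gap of random regular graphs. *Random Structures Algorithms* 63 (2023).

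[11] Y. He. Spectral gap and edge universality of dense random regular graphs. *Comm. Math. Phys.* 405 (2024).

[12] C. Bordenave, B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.* 190 (2019).

[13] C.-F. Chen, J. Garza-Vargas, J. A. Tropp, R. van Handel. A new approach to strong convergence. arXiv:2405.16026.

[14] B. Au, G. Cébron, A. Dahlqvist, F. Gabriel, C. Male. Large permutation invariant random matrices are asymptotically free over the diagonal. arXiv:1805.07045.

[15] C. Bordenave, Y. Qiu, Y. Zhang. Spectral gap of sparse bistochastic matrices with exchangeable rows. arXiv:1805.06205.

[16] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50 (1985).

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[18] D. Shlyakhtenko. Random Gaussian band matrices and freeness with amalgamation. *Int. Math. Res. Not.* (1996).

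[19] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121 (1999).

[20] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213.

[21] A. Dembo, A. Montanari, S. Sen. Extremal cuts of sparse random graphs. *Ann. Probab.* 45 (2017).

[22] E. Bolthausen. An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete* 66 (1984).

[23] S. Mallat, Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.* 41 (1993).

[24] N. Littlestone, M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.
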